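# Sharp Norm Dependence of Block Coordinate Descent under J-Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The J-orthogonal matrices of signature $(p,q)$ form an unbounded set. Convergence rates for block coordinate descent on this set, such as those for the **JOBCD** method of He, Yuan, Wang and Xu, hide in their constants a bound $R$ on the norm of the iterates. We determine the exact power of $R$ that is needed, for each fixed dimension $n=p+q\ge3$ with $p\ge q\ge1$ and each block size $2\le k\le n-1$. Our lower bounds hold for every sequence of block updates with sufficient decrease, whatever its pivot rule, step sizes or parallelism. For $q\ge2$, halving the objective $\frac12\|X-A\|_F^2$, with $A$ feasible and at constant distance from the start, can require $\Omega(R^4)$ row updates if $k\le q+1$, and $\Omega(R^2)$ even if $k=n-1$. For $q=1$, the exponent is $2$ for pairs of rows and $0$ for larger blocks. If columns may also be updated, it is $2$ for $k\le\min\{q+1,\lfloor n/2\rfloor\}$ and $0$ otherwise. An anchored block method attains all these exponents for smooth objectives whose gradient is bounded on the initial sublevel set.

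## 1 Introduction

Let $J=\operatorname{diag}(I_p,-I_q)$, where $p\ge q\ge1$ and $n=p+q\ge3$. The J-orthogonal matrices form the group $\mathcal J\triangleq\{X\in\mathbb R^{n\times n}:X^\top JX=J\}$. We study block methods for the problem

$$f^*\triangleq\inf_{X\in\mathcal J} f(X).\tag{1}$$

Given a starting point $X^0\in\mathcal J$, define $\Delta\triangleq f(X^0)-f^*$ and $\mathcal S\triangleq\{X\in\mathcal J:f(X)\le f(X^0)\}$. We use three assumptions.

- **(A-i)** $\nabla f$ is $L$-Lipschitz in the Frobenius norm, and $\Delta<\infty$.
- **(A-ii)** $\|\nabla f(X)\|_F\le G$ on $\mathcal S$.
- **(A-iii)** The spectral norm satisfies $\|X\|\le R$ on $\mathcal S$.

Problem (1) arises in learning with hyperbolic ($q=1$) and ultrahyperbolic ($q\ge2$) geometry [1, 2]. A hyperbolic rotation through the angle $\rho$ has norm $e^\rho$, so every power of $R$ is exponential in the hyperbolic displacement.

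He, Yuan, Wang and Xu [1] solve Problem (1) by updating two rows at a time. They treat the bound on the iterates as a constant. We ask how this constant enters the complexity, and whether better pivots, parallel updates or larger blocks can remove it. The answer is a factor $R^\alpha$, with $\alpha$ given in Table 1.

**Table 1.** The exponent $\alpha$ for block size $2\le k\le n-1$, where $h\triangleq\lfloor n/2\rfloor$.

| Mode | Small blocks | Large blocks |
|---|---|---|
| Rows, $q\ge2$ | $\alpha=4$ for $k\le q+1$ | $\alpha=2$ for $k\ge q+2$ |
| Rows, $q=1$ | $\alpha=2$ for $k=2$ | $\alpha=0$ for $k\ge3$ |
| Two-sided (rows and columns) | $\alpha=2$ for $k\le\min\{q+1,h\}$ | $\alpha=0$ for $k>\min\{q+1,h\}$ |

### 1.1 Related Work

▶ **Block Coordinate Descent on Matrix Groups.** Descent by plane rotations on the orthogonal group is analyzed in [3, 4, 5]. There $R=1$, so our question does not arise. The closest work is [1], which gives complexity bounds for block stationary points and rates under the Kurdyka–Łojasiewicz (KL) inequality. Han, Jawanpuria and Mishra [6] use hyperbolic rotations in Lorentzian signature, with constants that depend on a compact neighborhood. Gutman and Ho-Nguyen [4] show that subspace descent can stall if an adversary selects subspaces nearly orthogonal to the gradient. In our examples, the constraint itself creates a direction nearly orthogonal to every available update.

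▶ **Lower Bounds.** Euclidean results such as [7] concern a particular pivot order. Oracle lower bounds in negative curvature [8, 9] limit the information available to an algorithm, and they are stated in terms of an intrinsic radius, which corresponds to $\log R$. Our bounds limit the available moves and hold even when $f$ is completely known. We know of no earlier lower bound in terms of $R$ for block methods on $\mathcal J$.

▶ **Techniques.** Our upper bounds follow the stable decomposition approach to subspace correction [10, 11], whose manifold form appears in [4]. They use the exponential update of [6]. Our lower bounds refine a principle familiar from products of matrices [12]: multiplication on the left barely moves a dominant right singular subspace. Lemma 3.1(a) is a reach inequality in the sense of Federer [13].

### 1.2 Contributions

(***i***) **Lower bounds.** In every case of Table 1, we construct quadratics of condition number $\kappa$ on which block sequences with sufficient decrease need $\Omega(\kappa R^\alpha)$ steps to halve the objective. In the row mode, we also obtain $\Omega(R^\alpha/\epsilon^2)$ steps for $\epsilon$-stationarity, provided $R\ge\epsilon^{-1}$ for $q\ge2$ or $R\ge\epsilon^{-3}$ for $q=1$. The constants depend on $n$ and on the decrease parameter (see Sections 3 and 4.1).

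(***ii***) **Upper bounds.** Under (A-i)–(A-iii), an anchored algorithm attains every exponent. For $q=1$, updating three rows instead of two removes $R$ entirely (see Sections 2 and 4.2).

(***iii***) **Consequences for JOBCD.** With a scalar curvature matrix and suitably bounded parameters, **JOBCD** has exponent exactly $4$ for $q\ge2$ and $2$ for $q=1$. For $q\ge2$, an $O(R^{-6})$-block stationary point can have a Riemannian gradient of constant size (see Section 5).

## 2 Block Sequences and the Anchored Algorithm

This section defines the class of methods and introduces an algorithm in that class.

**Notations.** Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For $B\subseteq[n]$, we write $X(B,:)$ for the rows indexed by $B$, and $\operatorname{Sk}(B)$ for the skew-symmetric $n\times n$ matrices supported on $B\times B$. The group $\mathcal J$ is closed under transposition. Its tangent space at $X$ is

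$$\mathcal T_X=\{KJX:K^\top=-K\}=\{XJK:K^\top=-K\}.$$

We denote by $\operatorname{grad}f(X)$ the Frobenius-orthogonal projection of $\nabla f(X)$ onto $\mathcal T_X$. Unless stated otherwise, $c,C>0$ depend only on $n$ and may change from line to line.

### 2.1 Block Sequences

**Definition 2.1.** Let $V\in\mathcal J$ be block diagonal with respect to some partition of $[n]$ into sets of size at most $k$. We call $X\mapsto VX$ a *row step* and $X\mapsto XV$ a *column step*. A *$k$-block sequence* $X^0,X^1,\dots$ uses only row steps in the *row mode*, and may use both kinds in the *two-sided mode*. It is *$\gamma$-descent*, for $\gamma>0$, if

$$f(X^{t+1})\le f(X^t)-\gamma\|X^{t+1}-X^t\|_F^2\quad\text{for all }t.\tag{2}$$

**Remarks.** (***i***) The partition may change at every step, and all its blocks may be updated at once. Both Gauss–Seidel and Jacobi strategies are therefore included. (***ii***) Inequality (2) is the usual sufficient decrease condition of KL analysis [14]. (***iii***) Some restriction on objective values is necessary for a lower bound. By the next proposition and Givens factorization, $O(n^2)$ unrestricted steps connect any two feasible points.

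**Proposition 2.2** (Hyperbolic CS Decomposition [15]). *For every $X\in\mathcal J$, there are orthogonal $U_1,V_1\in\mathbb R^{p\times p}$ and $U_2,V_2\in\mathbb R^{q\times q}$, and $\rho=\operatorname{diag}(\rho_1,\dots,\rho_q)$ with $\rho_1\ge\dots\ge\rho_q\ge0$, such that*

$$X=\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix}\begin{bmatrix}\cosh\rho&0&\sinh\rho\\0&I_{p-q}&0\\\sinh\rho&0&\cosh\rho\end{bmatrix}\begin{bmatrix}V_1&0\\0&V_2\end{bmatrix}^\top.$$

Thus the singular values of $X$ are $e^{\pm\rho_1},\dots,e^{\pm\rho_q}$, together with $p-q$ ones.

### 2.2 The Anchored Algorithm

▶ **The Anchor.** Every block will contain a common set $P$ of $r$ indices. For small blocks in Table 1, we take $r=0$. For large blocks, we take $r=q$ in the row mode and $r=\min\{q,h-1\}$ in the two-sided mode. In all cases $r+2\le k$ and $r\in\{0,q-1,q\}$.

If $r=0$, then $P=\emptyset$. If $r=q$, then $P=\{p+1,\dots,n\}$. If $0<r=q-1$, we remove from the latter set an index $p+j$ that maximizes $|(U_2)_{jq}|$, where $U_2$ comes from Proposition 2.2 at the current point.

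▶ **The Main Algorithm.** Define $\Lambda\triangleq4L+G$ and $|K|_X^2\triangleq\|KJX\|_F^2+\|K\|_F^2$.

> **Algorithm 1: A-JOBCD.** For $t=0,1,\dots$, with $X=X^t$:
>
> **(S1)** In the two-sided mode, toss a fair coin. On tails, apply (S2)–(S4) to $X^\top$ and the function $Z\mapsto f(Z^\top)$, then transpose the result.
>
> **(S2)** Draw a pair $\{i,j\}\subseteq[n]\setminus P$ uniformly, and set $B=P\cup\{i,j\}$.
>
> **(S3)** Compute $K=\arg\min_{K\in\operatorname{Sk}(B)}\ \langle\nabla f(X),KJX\rangle+\frac\Lambda2|K|_X^2$.
>
> **(S4)** Set $X^{t+1}=\exp(KJ)X$.

Step (S3) is a positive definite linear system with $\binom{r+2}2$ unknowns. The next two lemmas describe the progress made by one block and by the whole family of blocks.

**Lemma 2.3** (Proof in Section A.1). *Assume (A-i) and (A-ii), and let $X\in\mathcal S$. Define $\nu_B\triangleq\max\{\langle\nabla f(X),KJX\rangle:K\in\operatorname{Sk}(B),\ |K|_X\le1\}$. The output $X^+$ of (S3)–(S4) satisfies*

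$$f(X)-f(X^+)\ge\frac{\nu_B^2}{2\Lambda}\ge\frac\Lambda8\|X^+-X\|_F^2.$$

**Lemma 2.4** (Proof in Section A.2, Stable Decomposition). *Let $X\in\mathcal J$ and $\tau\triangleq\max\{1,\sigma_{r+1}(X)\}$. Every skew-symmetric $K$ is a sum of matrices $K_B\in\operatorname{Sk}(B)$, over the blocks in (S2), such that*

$$\sum_B|K_B|_X^2\le C_0\big(\|KJX\|_F^2+\tau^2\|K\|_F^2\big).$$

*Here $C_0$ is an absolute constant if $r\in\{0,q\}$, and $C_0=O(q^4)$ otherwise.*

## 3 Optimality Analysis

This section constructs objectives that satisfy a KL inequality uniformly in $R$, but have a direction in which block steps can hardly move.

### 3.1 Geometry of the Constraint

**Lemma 3.1** (Proof in Section B.1). *Let $X\in\mathcal J$ have singular values $\sigma_1,\dots,\sigma_n$, and let $\xi\in\mathcal T_X$.*

*(a) For all $X'\in\mathcal J$, we have $\operatorname{dist}(X'-X,\mathcal T_X)\le\frac12\|X'-X\|_F^2$.*

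*(b) We have $\xi=KJX$ with $K$ skew-symmetric and $\|K\|_F^2\le2\sigma_2^2\|\xi\|_F^2$.*

*(c) There is an orthogonal splitting $\xi=KJX+XJK'$ with $K,K'$ skew-symmetric and $\|K\|_F^2+\|K'\|_F^2\le2\sigma_h^{-2}\|\xi\|_F^2$.*

Part (a) shows that $\mathcal J$ is nowhere more curved than a unit sphere, so Euclidean curvature does not cause the slowdown. The next lemma shows that a short step is controlled by the *second* smallest singular value of the selected rows. This explains the threshold $k=q+1$.

**Lemma 3.2** (Proof in Section B.2). *Let $X\in\mathcal J$, $|B|=b\ge2$, $Z=X(B,:)$, and $V^\top J_{BB}V=J_{BB}$. If $\delta\triangleq\|(V-I)Z\|_F\le\min\{\frac12,\frac1{12}\sigma_{b-1}(Z)\}$, then $\|V-I\|_F\le6\delta/\sigma_{b-1}(Z)$.*

### 3.2 The Hard Instances

▶ **A Basis in General Position.** For each $1\le\ell\le q$, fix $U_+\in\mathbb R^{p\times\ell}$ and $U_-\in\mathbb R^{q\times\ell}$ with orthonormal columns and orthonormal complements $U_\pm^\perp$. Define

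$$O_1\triangleq\frac1{\sqrt2}\begin{bmatrix}U_+\\U_-\end{bmatrix},\qquad O_2\triangleq\begin{bmatrix}U_+^\perp&0\\0&U_-^\perp\end{bmatrix},\qquad O_3\triangleq JO_1.$$

We require any $\ell$ rows of $O_1$ to be linearly independent, which is possible by Section B.3. The matrix $[O_1,O_2,O_3]$ is orthogonal. When discussing these instances, we write $X_{ab}\triangleq O_a^\top XO_b$ for $a,b\in\{1,2,3\}$, and likewise for other matrices. In this basis,

$$J=\begin{bmatrix}0&0&I_\ell\\0&J_0&0\\I_\ell&0&0\end{bmatrix},\qquad A\triangleq\begin{bmatrix}RI_\ell&0&0\\0&I&0\\0&0&R^{-1}I_\ell\end{bmatrix}\in\mathcal J,$$

where $J_0=\operatorname{diag}(I_{p-\ell},-I_{q-\ell})$ may be empty. Block steps always refer to the original coordinates.

▶ **The Slow Direction.** Table 2 specifies $\ell$, a matrix $\Omega$, a number $\beta$ and a function $\varphi$. There, $K_0$ is a skew-symmetric matrix of the appropriate size with $\|K_0\|_F=1$, and $u\in\mathbb R^{n-2}$ satisfies $\|u\|^2=(1+R^{-2})^{-1}$.

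**Table 2.** The four cases with $\alpha>0$.

| Case | $\ell$ | Nonzero blocks of $\Omega$ | $\beta$ | $\varphi(X)$ |
|---|---|---|---|---|
| I: rows, $q\ge2$, small | $q$ | $\Omega_{13}=K_0/R$ | $0$ | $R\langle K_0,X_{11}^{-1}X_{13}\rangle$ |
| II: rows, $q\ge2$, large | $2$ | $\Omega_{13}=K_0/R$ | $0$ | $R\langle K_0,X_{11}^{-1}X_{13}\rangle$ |
| III: rows, $q=1$, small | $1$ | $\Omega_{12}=u^\top/R,\ \Omega_{23}=-u/R$ | $1/R$ | $RX_{11}^{-1}X_{12}u$ |
| IV: two-sided, small | $k-1$ | $\Omega_{22}=K_0J_0$ | $1$ | $\langle K_0J_0,X_{22}-X_{21}X_{11}^{-1}X_{12}\rangle$ |

In Case IV, $k\le h$ gives $n-2\ell\ge2$, so $K_0$ exists. In every case, $J\Omega$ is skew-symmetric and $E\triangleq A\Omega$ has unit Frobenius norm.

▶ **The Objective.** Write $X=A+s(X)E+D(X)$ with $\langle D(X),E\rangle=0$. For $\kappa\ge1$, define

$$f(X)\triangleq\frac12\|D(X)\|_F^2+\frac{s(X)^2}{2\kappa},\qquad X^0\triangleq A\exp(d\Omega)\in\mathcal J.\tag{3}$$

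The Hessian of $f$ has eigenvalues $1$ and $1/\kappa$, and $f^*=f(A)=0$. For $\kappa=1$, we have $f(X)=\frac12\|X-A\|_F^2$. If $\alpha=0$, we use the instance of Case II for $q\ge2$ and that of Case III for $q=1$, and we set $\varphi\triangleq s$.

The parameters satisfy

$$R\ge\frac1\eta,\qquad0<d\le\eta\min\Big\{\sqrt\kappa,\ R,\ \frac1{\beta\kappa}\Big\},\tag{4}$$

where $1/0=\infty$, and $\eta>0$ is any number below a threshold that depends only on $n$. The choice $d=\eta/\kappa$ is always allowed.

**Proposition 3.3** (Proof in Section B.4). *Under (4), the following hold.*

*(a) $s(X^0)\ge0.99d$ and $d^2/(3\kappa)\le\Delta\le0.51d^2/\kappa$.*

*(b) Every $X\in\mathcal S$ satisfies $\|X-A\|_F\le2d$, $\|D(X)\|_F\le2d/\sqrt\kappa$, $\|X\|\le2R$ and $\|\nabla f(X)\|_F\le2\eta$.*

*(c) Every $X\in\mathcal S$ satisfies $\|\operatorname{grad}f(X)\|_F^2\ge f(X)/\kappa$.*

Part (c) is a KL inequality with exponent $\frac12$ and a constant independent of $R$. In particular, $A$ is the only critical point in $\mathcal S$.

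**Lemma 3.4** (Proof in Section B.5, Slow Coordinate). *There are $C,\delta_0>0$, depending only on $n$, with the following property. Under (4), let $X,X^+\in\mathcal S$ and $\delta\triangleq\|X^+-X\|_F$.*

*(a) We have $|\varphi(X^+)-\varphi(X)-s(X^+)+s(X)|\le\delta/100$.*

*(b) If $X\mapsto X^+$ is a $k$-block step of the given mode and $\delta\le\delta_0$, then $|\varphi(X^+)-\varphi(X)|\le CR^{-\alpha/2}\delta$.*

## 4 Convergence Analysis

Throughout this section, we fix a mode and a block size $2\le k\le n-1$, and take $\alpha$ from Table 1.

### 4.1 Lower Bounds

**Theorem 4.1** (Proof in Section C.1). *There are $c,\eta>0$, depending only on $n$, such that the following holds for all $\kappa\ge1$ and $R\ge1/\eta$. Consider instance (3) with $d=\eta/\kappa$. Let $X^0,\dots,X^T\in\mathcal S$ be any $k$-block sequence with $f(X^T)\le\Delta/2$.*

*(a) Its length satisfies $\sum_{t<T}\|X^{t+1}-X^t\|_F\ge cR^{\alpha/2}\sqrt{\kappa\Delta}$.*

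*(b) If it is $\gamma$-descent, then $T\ge c\gamma\kappa R^\alpha$.*

*(c) If $\alpha>0$, then $T\ge c\sqrt{\kappa R^\alpha}$, even without sufficient decrease.*

**Remarks.** (***i***) For $\kappa=1$, the initial distance, the initial gap and the target accuracy all have constant order as $R\to\infty$. (***ii***) Part (c) covers over-relaxed and nonmonotone block methods, as long as they stay in $\mathcal S$.

The next theorem keeps $L$, $G$ and $\Delta$ bounded while the accuracy increases.

**Theorem 4.2** (Proof in Section C.2). *Consider the row mode and fix $\gamma>0$. There are $c,\epsilon_0>0$, depending only on $n$ and $\gamma$, with the following property. Let $0<\epsilon\le\epsilon_0$, and let $R\ge\epsilon^{-1}$ if $q\ge2$, or $R\ge\epsilon^{-3}$ if $q=1$. Then there is an instance (3), with $L,G,\Delta\le1$ and $\|X\|\le2R$ on $\mathcal S$, on which every $\gamma$-descent $k$-block sequence satisfies*

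$$\|\operatorname{grad}f(X^t)\|_F>\epsilon\qquad\text{for all }t<cR^\alpha/\epsilon^2.$$

### 4.2 Matching Upper Bounds

**Theorem 4.3** (Proof in Section C.3). *Assume (A-i)–(A-iii), and set $M\triangleq6C_0n^2\Lambda R^\alpha$. Then **A-JOBCD** generates a $(\Lambda/8)$-descent $k$-block sequence with the following properties.*

*(a) The expected number of steps until $\|\operatorname{grad}f(X^t)\|_F\le\epsilon$ is at most $M\Delta/\epsilon^2$.*

*(b) If $\|\operatorname{grad}f\|_F^2\ge(f-f^*)/\kappa$ on $\mathcal S$, then $\mathbb E[f(X^T)]-f^*\le e^{-T/(\kappa M)}\Delta$.*

*When $\alpha=0$, Assumption (A-iii) is not needed.*

**Remark.** Take $L=G=1$ and fix $\gamma\le5/8$. Under the KL inequality, Theorems 4.1(b) and 4.3(b) show that the optimal worst-case number of steps to halve the objective gap is $\Theta(\kappa R^\alpha)$. Theorems 4.2 and 4.3(a) give $\Theta(R^\alpha/\epsilon^2)$ in the range covered by Theorem 4.2.

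## 5 Application to JOBCD

We consider the algorithms of [1] with curvature matrix $\mathbf H=LI$. For a pair $B$, they globally minimize

$$m_B(V)\triangleq\langle\nabla f(X)(B,:),(V-I)X(B,:)\rangle+\tfrac12\|(V-I)\Psi_B\|_F^2\tag{5}$$

subject to $V^\top J_{BB}V=J_{BB}$. The two choices of $\mathbf Q$ in [1] correspond to

$$\Psi_B\Psi_B^\top=LX(B,:)X(B,:)^\top+\theta I\qquad\text{or}\qquad\Psi_B\Psi_B^\top=(\varsigma+\theta)I.$$

Here $\theta\ge0$ and $\varsigma$ are constants, with $\varsigma\ge L\|X(B,:)\|^2$ on $\mathcal S$. We drop the further condition $\varsigma\le L$ of [1], since it conflicts with this inequality for long rows.

**GS-JOBCD** updates one uniformly random pair. For even $n$, **J-JOBCD** updates a uniformly random perfect matching. For both methods, $f(X^+)\le f(X)+\sum_Bm_B(V_B)$, where the sum runs over the selected pairs. For **GS-JOBCD**, an *$\epsilon$-BS-point* is a point where the average $\mathcal E(X)$ of $\operatorname{dist}(I,\arg\min m_B)^2$ over all pairs is at most $\epsilon$ [1, Definition 4.4].

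**Theorem 5.1** (Proof in Appendix D). *Let $\alpha=4$ if $q\ge2$ and $\alpha=2$ if $q=1$. Consider either method.*

*(a) Under (A-i)–(A-iii), if $\theta,\varsigma\le LR^2$, then Parts (a) and (b) of Theorem 4.3 hold with $M=4n^2\Lambda R^\alpha$.*

*On the instances (3)–(4) for the row mode with $k=2$, the following hold for every $L\ge1$ and all admissible $\theta,\varsigma$.*

*(b) Every run is $\frac14$-descent. Hence Theorems 4.1 and 4.2 apply to every realization of the pivots.*

*(c) For each $T$ and all sufficiently small $d$, we have $\mathbb E[f(X^T)]\ge\frac12\big(1-\frac C{\kappa R^\alpha}\big)^{2T}\Delta$.*

*(d) On the instance of Theorem 4.1 with $\kappa=1$, some $X\in\mathcal S$ has $\mathcal E(X)\le CR^{-\alpha-2}$ and $\|\operatorname{grad}f(X)\|_F\ge c$.*

**Remarks.** (***i***) With $L=G=1$ and the parameters of (a), the worst-case cost of expected relative accuracy $\epsilon\le\frac14$ under the KL inequality is $\Theta(\kappa R^\alpha\log\frac1\epsilon)$. (***ii***) The bound of [1, Theorem 4.6] for $\epsilon$-BS-points contains no $R$. Part (d) shows that the dependence on $R$ lies in that stationarity measure. (***iii***) If all $N$ components of a finite sum equal $f$, then **VR-J-JOBCD** coincides with **J-JOBCD**. Our lower bounds therefore hold for every $N$. No factor that decays with $N$, such as the $N^{-1/4}$ stated in [1, Theorem 4.10], can offset them.

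## 6 Conclusions

We determined how the norm of the iterates affects block descent on the J-orthogonal group. For $q\ge2$, pairwise row methods with sufficient decrease lose a factor $R^4$, regardless of pivoting and parallelism. Enlarging the blocks to $q+2$ rows removes a factor $R^2$, as does allowing column updates. Using both removes the dependence on $R$. We have not determined the optimal dependence on $n$, or whether a general accelerated method attains the bound in Theorem 4.1(c).

# Appendix

Appendices A, B, C and D contain the proofs for Sections 2, 3, 4 and 5, respectively.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.3

The minimizer in (S3) satisfies $|K|_X=\nu_B/\Lambda\le G/\Lambda\le1$ and $\langle\nabla f(X),KJX\rangle=-\Lambda|K|_X^2$. Whenever $\|K\|\le1$, the exponential series gives, for $X^+=\exp(KJ)X$,

$$\|X^+-X\|_F\le2\|KJX\|_F,\qquad\|X^+-X-KJX\|_F\le\|K\|\,\|KJX\|_F.\tag{6}$$

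We derive

$$f(X^+)-f(X)\overset{①}{\le}-\Lambda|K|_X^2+G\|K\|\,\|KJX\|_F+2L\|KJX\|_F^2\overset{②}{\le}-\frac\Lambda2|K|_X^2,$$

where step ① uses (A-i), (A-ii) and (6), and step ② uses $\|K\|\,\|KJX\|_F\le\frac12|K|_X^2$ and $\Lambda=4L+G$. The claim follows from $|K|_X=\nu_B/\Lambda$ and $\|X^+-X\|_F\le2|K|_X$. ∎

### A.2 Proof of Lemma 2.4

Let $Z=JX$. By Proposition 2.2, the vectors $(U_1e_a;-U_2e_a)/\sqrt2$, for $a\le r$, are leading left singular vectors of $Z$. Collect them in $U\in\mathbb R^{n\times r}$. Set $\lambda\triangleq\|U(P,:)^{-1}\|$, with $\lambda=0$ if $r=0$.

If $r=q$, then $\lambda=\sqrt2$. If $0<r=q-1$, deleting row $j$ and column $q$ of the orthogonal matrix $U_2$ leaves a matrix with smallest singular value $|(U_2)_{jq}|\ge q^{-1/2}$. Hence $\lambda\le\sqrt{2q}$ in that case.

Order the indices with $P$ last, and define

$$W\triangleq\begin{bmatrix}I&0\\\Phi&I_r\end{bmatrix},\qquad\Phi\triangleq-U(P,:)^{-\top}U(P^c,:)^\top,\qquad w\triangleq1+\lambda.$$

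Then $\|W\|,\|W^{-1}\|\le w$, and column $i$ of $W$ is supported on $P\cup\{i\}$. The first $n-r$ columns are orthogonal to $U$. Therefore $W^\top Z=[Z';Z_P]$, where $\|Z'\|\le w\tau$ and $Z_P=Z(P,:)$.

Write $K=W\Gamma W^\top$, so that $\Gamma$ is skew-symmetric and $\|\Gamma\|_F\le w^2\|K\|_F$. Split $\Gamma=\sum_B\Gamma_B$ as follows.

- For $i,j\notin P$, assign entries $(i,j)$ and $(j,i)$ to the block $P\cup\{i,j\}$.
- For each $i\notin P$, assign all entries in $\{i\}\times P$ and $P\times\{i\}$ to a single block containing $i$.
- Assign all entries in $P\times P$ to a single block.

Then $K_B\triangleq W\Gamma_BW^\top\in\operatorname{Sk}(B)$. The matrices $\Gamma_B$ have disjoint supports, and the matrices $\Gamma_B(:,P)$ have disjoint row supports. Moreover,

$$W^{-1}KZ=\Gamma(:,P^c)Z'+\Gamma(:,P)Z_P,\tag{7}$$

and the same identity holds for each pair $(K_B,\Gamma_B)$. We derive

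$$\begin{aligned}\sum_B|K_B|_X^2&\overset{①}{\le}\sum_B\big(3w^4\tau^2\|\Gamma_B\|_F^2+2w^2\|\Gamma_B(:,P)Z_P\|_F^2\big)\\&\overset{②}{=}3w^4\tau^2\|\Gamma\|_F^2+2w^2\|\Gamma(:,P)Z_P\|_F^2\\&\overset{③}{\le}7w^4\tau^2\|\Gamma\|_F^2+4w^4\|KZ\|_F^2,\end{aligned}$$

where step ① uses (7) for $K_B$ and $\|K_B\|_F\le w^2\|\Gamma_B\|_F$; step ② uses the disjoint supports; and step ③ uses (7) for $K$. The lemma holds with $C_0=7w^8$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $X=U\Sigma W^\top$ be a singular value decomposition. We use the isometry $F\mapsto\tilde F\triangleq U^\top FJW$. Subscripts in this proof denote scalar entries. Define $y_{ab}\triangleq\sigma_b\tilde F_{ab}+\sigma_a\tilde F_{ba}$. Since $X^\top J=JX^{-1}$, we have

$$[U^\top(FJX^\top+XJF^\top)U]_{ab}=y_{ab},\qquad[W^\top J(X^\top JF+F^\top JX)JW]_{ab}=\frac{y_{ab}}{\sigma_a\sigma_b}.\tag{8}$$

Thus $F\in\mathcal T_X$ if and only if $y=0$. Equations for different unordered pairs $\{a,b\}$ involve disjoint entries of $\tilde F$.

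**Part (a).** Take $F=X'-X$. Feasibility of $X$ and $X'$ shows that the expressions in parentheses in (8) equal $-FJF^\top$ and $-F^\top JF$. Both have Frobenius norm at most $\|F\|_F^2$. Summing over all ordered pairs, including $a=b$, and applying Cauchy–Schwarz gives

$$\operatorname{dist}(F,\mathcal T_X)^2=\sum_{a,b}\frac{y_{ab}^2}{2(\sigma_a^2+\sigma_b^2)}\le\frac14\sum_{a,b}y_{ab}\cdot\frac{y_{ab}}{\sigma_a\sigma_b}\le\frac14\|F\|_F^4.$$

**Parts (b) and (c).** The space $\mathcal T_X$ is the orthogonal sum of one line for each pair $a<b$. If $\xi=KJX$, then $\tilde\xi=(U^\top KU)\Sigma^{-1}$. If $\xi=XJK'$, then $\tilde\xi=\Sigma(W^\top JK'JW)$. Hence different lines have orthogonal generators in either representation. On the line $\{a,b\}$,

$$2\|\xi\|_F^2=(\sigma_a^{-2}+\sigma_b^{-2})\|K\|_F^2=(\sigma_a^2+\sigma_b^2)\|K'\|_F^2.$$

Since $\sigma_b\le\sigma_2$, Part (b) follows. For Part (c), use the column representation on the lines with $a\le h$, where $\sigma_a\ge\sigma_h$. On the other lines $b\ge n+1-h$, so $\sigma_b^{-1}\ge\sigma_h$, and we use the row representation. ∎

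### B.2 Proof of Lemma 3.2

Write $N=V-I$ and $\sigma=\sigma_{b-1}(Z)$. Let $v$ be a unit left singular vector of $Z$ for $\sigma_b(Z)$. Decompose $N=av^\top+N'$ with $a=Nv$. Then $\|N'\|_F\le\delta/\sigma$.

Since $VJ_{BB}V^\top=J_{BB}=ZJZ^\top$, we have

$$NJ_{BB}+J_{BB}N^\top=-NJ_{BB}N^\top=-(NZ)J(NZ)^\top.$$

The Frobenius norm of this matrix is at most $m\triangleq\min\{\|N\|_F^2,\delta^2\}$. For the unit vector $z=J_{BB}v$, we have $\|az^\top+za^\top\|_F\ge\sqrt2\|a\|$. It follows that $\sqrt2\|a\|\le2\delta/\sigma+m$, and hence

$$\|N\|_F\le3\delta/\sigma+m.$$

Using $m\le\delta^2$ first gives $\|N\|_F\le\frac12$. Using $m\le\|N\|_F^2\le\frac12\|N\|_F$ then gives the claim. ∎

### B.3 Existence of the Basis

Orthonormalizing the columns of Vandermonde matrices gives $U_+$ and $U_-$ such that any $\ell$ rows of either one are independent. Replace $U_-$ by $U_-Q$, with $Q\in\mathrm{SO}(\ell)$.

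Choose $a$ rows of $U_+$ and $\ell-a$ rows of $U_-Q$. They span subspaces of dimensions $a$ and $\ell-a$, and some rotation $Q$ makes these subspaces complementary. The corresponding determinant is therefore a nonzero analytic function on the connected group $\mathrm{SO}(\ell)$. There are finitely many such determinants, so some $Q$ makes all of them nonzero. ∎

### B.4 Proof of Proposition 3.3

We have $\Omega^2=0$ in Cases I and II. In Case III, $\Omega^3=0$ and $\|A\Omega^2\|_F\le1/R$. In Case IV, $A\Omega=\Omega$ and $2d\le1$. Thus, in every case,

$$\|A\exp(s\Omega)-A-sE\|_F\le\beta s^2\le2\eta|s|/\kappa\qquad\text{for }|s|\le2d,\tag{9}$$

where the last inequality uses (4).

**Part (a).** By (9), $\|X^0-A-dE\|_F\le2\eta d/\kappa$. The quantity $\sqrt{2f(X)}$ is a norm of $X-A$ that is dominated by the Frobenius norm. Hence $|s(X^0)-d|\le2\eta d$ and $|\sqrt{2\Delta}-d/\sqrt\kappa|\le2\eta d/\sqrt\kappa$. Both claims follow for small $\eta$.

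**Part (b).** The set $\mathcal S$ lies in the ellipsoid $\mathcal D\triangleq\{X\in\mathbb R^{n\times n}:f(X)\le2d^2/\kappa\}$. On $\mathcal D$, we have

$$\|D(X)\|_F\le2d/\sqrt\kappa\le2\eta,\qquad\|X-A\|_F\le2d\le2\eta R.\tag{10}$$

The gradient $g\triangleq\nabla f(X)=D+(s/\kappa)E$ satisfies $2f/\kappa\le\|g\|_F^2\le2f\le4\eta^2$.

**Part (c).** Put $s'=(1-1/\kappa)s$, so that $X-g=A+s'E$. By (9), the feasible point $X'=A\exp(s'\Omega)$ satisfies $\|X'-X+g\|_F\le2\eta|s|/\kappa\le2\eta\|g\|_F$. Lemma 3.1(a) gives

$$\operatorname{dist}(g,\mathcal T_X)\le\tfrac12(1+2\eta)^2\|g\|_F^2+2\eta\|g\|_F\le\tfrac12\|g\|_F.$$

Therefore $\|\operatorname{grad}f(X)\|_F^2\ge\frac34\|g\|_F^2\ge f(X)/\kappa$. ∎

### B.5 Proof of Lemma 3.4

If $\alpha=0$, then $\varphi=s$ and both claims are immediate. We now consider Cases I–IV. Let the subscript $*$ denote blocks $2$ and $3$ together, and define

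$$Y\triangleq X_{11}^{-1}X_{1*},\qquad S\triangleq X_{**}-X_{*1}Y.$$

Thus $\varphi$ is a linear function of $RY$ in Cases I–III, and of the Schur complement $S$ in Case IV.

The first block column of $E$ vanishes. On $\mathcal D$, we also have $\|sE_{**}\|\le2\beta d\le2\eta$. By (10), every $X\in\mathcal D$ therefore satisfies

$$\|X_{11}-RI\|\le2\eta,\quad\|X_{*1}\|\le2\eta,\quad\|X_{11}^{-1}\|\le\frac2R,\quad\|Y\|\le4\eta,\quad\|S\|\le2.\tag{11}$$

**Part (a).** Differentiating in a direction $\dot X$ gives

$$R\dot Y=RX_{11}^{-1}(\dot X_{1*}-\dot X_{11}Y),\qquad\dot S=\dot X_{**}-\dot X_{*1}Y-X_{*1}\dot Y.$$

By (11), these differ from $\dot X_{1*}$ and $\dot X_{**}$, respectively, by at most $C\eta\|\dot X\|_F$. Table 2 then gives $\|\nabla\varphi-E\|_F\le C\eta\le1/100$ on $\mathcal D$. In Case III this also uses $\|E_{23}\|\le1/R\le\eta$. Since $\nabla s=E$ and $\mathcal D$ is convex, integration along a segment proves (a).

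**Part (b).** We first treat a row step $X^+=(I+N)X$.

*Step 1: the transformation is small.* Let $B$ be a set of the partition with $b=|B|\ge2$.

In Cases I, III and IV, we have $b\le\ell+1$, so $O_1(B,:)$ has rank at least $b-1$. There are finitely many sets $B$, and $O_1$ does not depend on $R$. Since $\|XO_1-RO_1\|\le2\eta$, we obtain $\sigma_{b-1}(X(B,:))\ge cR$.

In Case II, the left kernel of $[O_1,O_2](B,:)$ consists of the vectors in the range of $O_3$ that are supported on $B$. This range has dimension two, no row of $O_3$ vanishes, and $B\ne[n]$. The kernel thus has dimension at most one. Since $\|X[O_1,O_2]-[RO_1,O_2]\|\le2\eta$ and $R\ge1$, we obtain $\sigma_{b-1}(X(B,:))\ge c$.

A block of size one can only change the sign of a row. Every row has norm at least one, so this would force $\delta\ge2$.

Choose $\delta_0=\min\{\frac12,\frac c{12}\}$, apply Lemma 3.2 to each block, and sum the squares. We obtain

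$$\|N\|_F\le C\delta/R\ \text{ in Cases I, III, IV},\qquad\|N\|_F\le C\delta\ \text{ in Case II}.\tag{12}$$

This step uses only $X\in\mathcal S$ and $\delta\le\delta_0$.

*Step 2: the change in $Y$ and $S$.* By definition, $X[-Y;I]=[0;S]$. Multiplying by $I+N$ and comparing with the same identity for $X^+$ gives

$$Y^+-Y=(X_{11}^+)^{-1}N_{1*}S,\qquad S^+-S=N_{**}S-X_{*1}^+(Y^+-Y).\tag{13}$$

By (11), both $R\|Y^+-Y\|_F$ and $\|S^+-S\|_F$ are at most $C\|N\|_F$. Together with (12), this proves the claim in Case III and for row steps in Case IV.

In Case IV, $A$ is symmetric and $\|X-A\|_F\le2\eta$ on $\mathcal S$. The estimates above therefore also hold for $X^\top$ and $(X^+)^\top$. Transposition turns a column step into a row step and $S$ into $S^\top$. This completes Case IV.

*Step 3: a further factor $1/R$ in Cases I and II.* The first block column of $XJX^\top=J$ reads

$$X\begin{bmatrix}X_{13}^\top\\J_0X_{12}^\top\\X_{11}^\top\end{bmatrix}=\begin{bmatrix}0\\0\\I\end{bmatrix}.$$

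Write $S=[S_2,S_3]$ in block columns. Using the first block row to eliminate $X_{13}^\top$ yields

$$S_2J_0X_{12}^\top+S_3X_{11}^\top=[0;I].$$

In these two cases $E_{12}=0$, so $\|X_{12}\|\le2\eta$. Hence (11) gives $\|S_3\|\le4/R$. The last block column of the first identity in (13) now shows that

$$|\varphi(X^+)-\varphi(X)|\le R\,\|(X_{11}^+)^{-1}\|\,\|N\|_F\,\|S_3\|\le8\|N\|_F/R.$$

By (12), this is at most $C\delta/R^2$ in Case I and at most $C\delta/R$ in Case II. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $\delta_t'\triangleq\|X^{t+1}-X^t\|_F$, and choose $\eta\le\delta_0/4$. Proposition 3.3(b) gives $\delta_t'\le4d\le\delta_0$. The rest of the proof uses only (4) and $\delta_t'\le\delta_0$.

**Part (a).** Since $f(X^T)\le\Delta/2$, we have $s(X^T)^2\le\kappa\Delta\le0.51d^2$, so $s(X^T)\le0.72d$. We derive

$$\frac d5\le0.99d-0.72d-\frac{4d}{100}\overset{①}{\le}\varphi(X^0)-\varphi(X^T)\overset{②}{\le}CR^{-\alpha/2}\sum_{t<T}\delta_t',\tag{14}$$

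where step ① uses Lemma 3.4(a) with $\|X^0-X^T\|_F\le4d$, and step ② uses Lemma 3.4(b). The claim follows from $d\ge\sqrt{\kappa\Delta}$.

**Part (b).** Summing (2) gives $\sum_t(\delta_t')^2\le\Delta/\gamma$. By Part (a) and Cauchy–Schwarz,

$$c^2R^\alpha\kappa\Delta\le\Big(\sum_{t<T}\delta_t'\Big)^2\le T\Delta/\gamma.$$

**Part (c).** If $\alpha>0$, the two parts of Lemma 3.4 give

$$|s(X^{t+1})-s(X^t)|\le\Big(\frac CR+\frac1{100}\Big)\delta_t'\le\frac{\delta_t'}2.$$

Hence $\delta_t'\le2\|D(X^{t+1})-D(X^t)\|_F\le8d/\sqrt\kappa$. Substituting this into (14) proves the claim. ∎

### C.2 Proof of Theorem 4.2

Choose $\eta\le\delta_0\sqrt\gamma$ below the threshold in (4). Set

$$\epsilon_0=\eta/\sqrt6,\qquad\kappa=\eta^2/(6\epsilon^2),\qquad d=\eta\sqrt\kappa.$$

Then $1\le\kappa\le\epsilon^{-2}$. The hypothesis on $R$ gives $R\ge\max\{1/\eta,\sqrt\kappa\}$, and also $R\ge\kappa^{3/2}$ if $q=1$. Since $\beta=0$ for $q\ge2$ and $\beta=1/R$ for $q=1$, Condition (4) holds.

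Proposition 3.3 gives the stated bounds and $\eta^2/3\le\Delta\le\eta^2$. Every $\gamma$-descent step therefore has length at most $\sqrt{\Delta/\gamma}\le\delta_0$.

If $\|\operatorname{grad}f(X^T)\|_F\le\epsilon$, Proposition 3.3(c) gives $f(X^T)\le\kappa\epsilon^2=\eta^2/6\le\Delta/2$. The argument of Section C.1 then yields $T\ge c\gamma\kappa R^\alpha$, which is the claim. ∎

### C.3 Proof of Theorem 4.3

By Lemma 2.3 and induction, the sequence stays in $\mathcal S$ and is $(\Lambda/8)$-descent. Fix $X=X^t$ and $\xi=\operatorname{grad}f(X)$.

In the row mode, represent $\xi$ by Lemma 3.1(b) and apply Lemma 2.4. In the two-sided mode, split $\xi$ by Lemma 3.1(c) and apply Lemma 2.4 at both $X$ and $X^\top$. In either mode, $\xi$ becomes a sum of block directions. The squared norms of their generators, measured by $|\cdot|_X$ or $|\cdot|_{X^\top}$, sum to at most $C_0(1+2\chi^2)\|\xi\|_F^2$, where

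$$\chi=\tau\sigma_2\ \text{ in the row mode},\qquad\chi=\tau/\sigma_h\ \text{ in the two-sided mode}.$$

We check that $\chi^2\le R^\alpha$.

- In the row mode, $\tau\le R$ for small blocks and $\tau=1$ for large blocks. Moreover, $\sigma_2\le R$ if $q\ge2$, and $\sigma_2=1$ if $q=1$.
- In the two-sided mode, $\sigma_h\ge1$. For small blocks, $\tau\le R$. For large blocks, either $r=q$ and $\tau=1$, or $r=h-1$ and $\tau=\sigma_h$.

Pairing the decomposition with $\nabla f(X)$ and applying Cauchy–Schwarz gives

$$\|\xi\|_F^2=\langle\nabla f(X),\xi\rangle\le\Big(\sum\nu_B^2\Big)^{1/2}(3C_0R^\alpha)^{1/2}\|\xi\|_F.$$

The sum runs over all choices of side and block. There are at most $n^2$ choices, and they are equally likely. Lemma 2.3 now gives

$$\mathbb E[f(X^t)-f(X^{t+1})\mid X^t]\ge\|\operatorname{grad}f(X^t)\|_F^2/M.\tag{15}$$

Summing (15) gives $\mathbb E\sum_t\|\operatorname{grad}f(X^t)\|_F^2\le M\Delta$, which implies (a). Substituting the KL inequality into (15) and iterating gives (b). When $\alpha=0$, no step used (A-iii). ∎

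## D Proof of Theorem 5.1

For $B=\{i,j\}$ with $i<j$, define $\Omega_B\triangleq(e_ie_j^\top-e_je_i^\top)J$. Write $g=\nabla f(X)$.

**Part (a).** Let $w_B=\langle g,\Omega_BX\rangle$, so that $|w_B|\le\sqrt2GR$. Let $V$ be the $B\times B$ block of $\exp(\mu\Omega_B)$, with $|\mu|\le1$. Using (6) and $\Psi_B\Psi_B^\top\preceq2LR^2I$, we obtain

$$m_B(V)\le\mu w_B+\sqrt2GR\mu^2+8LR^2\mu^2\le\mu w_B+2\Lambda R^2\mu^2.$$

The choice $\mu=-w_B/(4\Lambda R^2)$ shows that $\min m_B\le-w_B^2/(8\Lambda R^2)$. Lemma 3.1(b) and Cauchy–Schwarz give $\sum_Bw_B^2\ge\|\operatorname{grad}f(X)\|_F^2/\sigma_2^2$. Each pair is selected with probability at least $2/n^2$, and $R^2\sigma_2^2\le R^\alpha$. Hence (15) holds with $M=4n^2\Lambda R^\alpha$.

**Part (b).** Suppose that $X\in\mathcal S$ and that $V=I+N$ minimizes (5). Write

$$Z=X(B,:),\qquad g_B=g(B,:),\qquad\delta=\|NZ\|_F,\qquad\omega=\|N\Psi_B\|_F.$$

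Since $L\ge1$, we have $\omega\ge\delta$. The inequality $m_B(V)\le m_B(I)=0$ then gives $\delta\le2\|g\|_F\le4\eta\le\delta_0$. By (12), $\|N\|_F\le C\eta$.

The matrix $J_{BB}(V-V^{-1})$ is skew-symmetric. Hence $\frac12(V-V^{-1})V=N+\frac12N^2$ is tangent at $V$ to the feasible set of (5). First-order optimality gives

$$\langle g_B,(N+\tfrac12N^2)Z\rangle+\langle N\Psi_B,(N+\tfrac12N^2)\Psi_B\rangle=0.$$

Substituting this into (5), we obtain, for small $\eta$,

$$\begin{aligned}m_B(V)&=-\tfrac12\omega^2-\tfrac12\langle g_B,N^2Z\rangle-\tfrac12\langle N\Psi_B,N^2\Psi_B\rangle\\&\le-\tfrac12\omega^2+\tfrac12\|g\|_F\|N\|\delta+\tfrac12\|N\|\omega^2\overset{①}{\le}-\tfrac14\omega^2\le-\tfrac14\delta^2,\end{aligned}$$

where step ① uses $\|g\|_F\le2\eta$ and the bound $\|N\|\le C\delta\le4C\eta$ from (12). Summing over the disjoint selected pairs gives (2) with $\gamma=\frac14$. In particular, $X^+\in\mathcal S$, and the claim follows by induction.

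**Part (c).** Let $d\to0$ with all other parameters fixed. The $O(\cdot)$ terms in this part may depend on those parameters and on $T$.

All iterates lie within $2d$ of $A$. By (12), each selected $V$ is therefore the block of $\exp(\mu\Omega_B)$ for some $\mu=O(d)$. Let $\omega_B$ be the value of $\|\Omega_B(B,B)\Psi_B\|_F$ at $X=A$. Then $\omega_B\ge\|\Omega_BA\|_F\ge cR$, because no row of $O_1$ vanishes. Optimality in $\mu$ gives

$$\langle g,\Omega_BA\rangle+\mu\omega_B^2=O(d^2).$$

Define $u_B\triangleq\Omega_BA/\omega_B$ and $\Pi_t\triangleq\sum_Bu_B\langle u_B,\cdot\rangle$, where the sum runs over the pairs selected at step $t$. With $\mathcal H\triangleq\nabla^2f$, we obtain

$$X^{t+1}-A=(I-\Pi_t\mathcal H)(X^t-A)+O(d^2).$$

The selected $u_B$ have disjoint row supports and norm at most one, so $0\preceq\Pi_t\preceq I$. The operators $\Pi_t$ are independent and have a common mean $\Pi$.

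By Table 2, $\|EA^\top\|_F=1/R$ in Case I and $\|EA^\top\|_F\le1$ in Case III. Thus $|\langle E,u_B\rangle|=|\langle EA^\top,\Omega_B\rangle|/\omega_B\le CR^{-\alpha/2}$, and $\langle E,\Pi E\rangle\le CR^{-\alpha}<1$. We derive

$$\begin{aligned}\mathbb E[s(X^T)]&\overset{①}{=}d\,\big\langle E,(I-\mathcal H^{1/2}\Pi\mathcal H^{1/2})^TE\big\rangle+O(d^2)\\&\overset{②}{\ge}d\Big(1-\frac C{\kappa R^\alpha}\Big)^T+O(d^2),\end{aligned}$$

where the superscript $T$ denotes a power. Step ① uses independence, $X^0-A=dE+O(d^2)$ and $\mathcal HE=E/\kappa$. Step ② uses Jensen's inequality for the spectral measure of an operator with spectrum in $[0,1]$. The claim follows from $f\ge s^2/(2\kappa)$ and $\Delta=(1+o(1))d^2/(2\kappa)$.

**Part (d).** Run **GS-JOBCD**. By Part (b) and Theorem 4.1, there is a deterministic integer $T\ge cR^\alpha$ such that every run has $f(X^t)>\Delta/2$ for all $t<T$. Proposition 3.3 gives $\|\operatorname{grad}f(X^t)\|_F^2\ge\eta^2/6$ at all these points. On the other hand, (12) and Part (b) give

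$$\sum_{t<T}\mathbb E[\mathcal E(X^t)]\le\sum_{t<T}\mathbb E\|V^t-I\|_F^2\le\frac C{R^2}\,\mathbb E\sum_{t<T}\|X^{t+1}-X^t\|_F^2\le\frac{4C\Delta}{R^2}.$$

Hence some iterate with $t<T$, in some run, satisfies $\mathcal E(X^t)\le CR^{-\alpha-2}$. ∎
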